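# Noisy projections of random coefficients: Minimax rates for arbitrary designs

Claude

*Autonomous unpublished manuscript*

The accuracy with which a density can be recovered from projections depends on the directions that are observed. We determine the minimax integrated squared risk for the coefficient density in the linear mixed model $Y_i=X_i\beta_i+\varepsilon_i$, up to constants which depend neither on the sample size nor on the design. The matrices $X_i$ are arbitrary, and are either fixed or drawn independently. The errors have known self-decomposable laws, such as normal, Laplace or Student laws, and may vanish. The density ranges over a sufficiently large Sobolev ball, subject to compact support or a tail bound of Weibull type. An optimal estimator needs the smoothness and the tail bound, but not the distribution of the design. For normal errors the risk is obtained, up to logarithmic factors, by counting the units which resolve each frequency. If the tail bound is Gaussian as well, its exact order is given by explicit finite matrices. For regression on any number of regressors with polynomial or Weibull-type densities we compute the exact order of the risk. In the Weibull case there is a phase transition at exponentially tailed coefficients.

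*Keywords:* linear mixed model, random coefficients, Radon transform, deconvolution, minimax estimation

*MSC2020 Classification:* 62G07, 62C20, 44A12

## 1. Introduction

In many statistical inverse problems, each member of a sample is seen only through its own linear projection, possibly with noise. Hohmann and Holzmann (2016) showed that the design can move such a problem from mild to severe ill-posedness. They worked with the planar Radon transform in white noise, with a known weight on the angle and a signal supported in the disc, and traced the effect to the Toeplitz matrices of the weight. In this paper we ask how the risk depends on the design in the sampling model itself, in any dimension, with measurement errors, and for signals of unbounded support.

Let $\beta_1,\dots,\beta_n$ be independent random vectors in $\mathbb R^d$ with density $f$. We observe

$$Y_i=X_i\beta_i+\varepsilon_i,\qquad i=1,\dots,n,\tag{1}$$

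together with the $k_i\times d$ matrices $X_i$. No condition is placed on their sizes, ranks or directions. We wish to estimate $f$.

### Statistical models

The following special cases of (1) have mostly been treated separately.

1. *Random coefficient regression.* Here $X_i=(1,Z_i^T)$ and $\varepsilon_i=0$, see Beran, Feuerverger and Hall (1996). Hoderlein, Klemelä and Mammen (2010) obtain rates for regressors with Cauchy-type tails. Holzmann and Meister (2020) find the optimal pointwise rate for one regressor with polynomial tails. Gaillac and Gautier (2022) allow regressors with limited variation and unbounded coefficients, with smoothness expressed through singular functions. In Wasserstein-type distances, Lim, Ye and Han (2025) give upper bounds, and Cholaquidis (2026) obtains logarithmic minimax rates for compactly supported laws when the design leaves an angular gap.

2. *Tomography.* If $X_i$ is an orthogonal projection and $\varepsilon_i=0$, then $Y_i$ is drawn from a Radon or X-ray transform of $f$, as in Johnstone and Silverman (1990). Uneven viewing directions are a known obstacle in electron microscopy. Baldwin and Lyumkis (2020) measure their effect by averaging reciprocal sampling counts over frequencies.

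3. *Deconvolution.* For $X_i=I$ we obtain the problem of Fan (1991) and, if the error laws vary with $i$, that of Delaigle and Meister (2008).

4. *Mixed models and panels.* With several rows and normal errors, (1) is the random effects model of Laird and Ware (1982) with an unspecified effect distribution. Comte and Samson (2012) and Arellano and Bonhomme (2012) recover this distribution by deconvolution when there are enough observations per unit.

### Main results and structure of the paper

We associate with the design a function $K(\xi)$, which acts as the reciprocal of an effective sample size at frequency $\xi$. Theorem 3.1 states that the minimax risk for Sobolev smoothness $s$ has order

$$\inf_{N\ge1}\Big\{N^{-2s}+\int_{|\xi|\le N}K(\xi)\,d\xi\Big\},$$

uniformly over all sample sizes and designs. It requires known self-decomposable error laws, a class of sufficiently large radius, and either compact support or a bound $f(b)\lesssim\exp(-|b|^q/q)$ with some $q>0$.

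We then evaluate this expression. For normal errors, $1/K(\xi)$ may be replaced, at a logarithmic cost, by one plus the number of units whose data predict $\xi\cdot\beta_i$ with variance at most one. This gives a necessary and sufficient condition for polynomial rates. For random coefficient regression we find how the tails of the regressors and of the coefficients jointly determine the rate. With normal regressors, for example, it is $(\log n)^{-3s}$ for bounded coefficients, $(\log n)^{-2s}$ for Gaussian tails, and $(\log n)^{-s}(\log\log n)^{-2s}$ for exponential tails.

Section 2 introduces $K$ and the estimator. Section 3 contains the minimax results, and Section 4 lists their limitations. All proofs are in Appendix A.

## 2. The information operator

### 2.1. Designs and smoothness classes

The *design* $D_i$ of unit $i$ consists of $X_i$ and the law of $\varepsilon_i$. The following assumption is in force throughout.

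**Assumption A1.** The designs $D_1,\dots,D_n$ are independent and observed; they may be deterministic. Given the designs, the errors are independent and have the specified laws. The $\beta_i$ are independent of designs and errors. Each error law is self-decomposable: for every $c>1$, the vector $c\varepsilon_i$ is distributed as $\varepsilon_i+\varepsilon_i'$ for some independent $\varepsilon_i'$.

All normal laws are self-decomposable, including singular ones and the point mass at zero. So are vectors with independent Laplace, logistic, Student, gamma or stable coordinates, see Steutel and van Harn (2004).

For $0<q<\infty$ let $w$ be the probability density proportional to $\exp(-|b|^q/q)$. For $q=\infty$ let $w$ be the uniform density on the unit ball $B_1(0)$, and read $1/q=0$. Write $e_\xi(b)=e^{i\xi\cdot b}$ and $\mathcal Fg(\xi)=\int e_\xi g$. For $s>0$ set

$$\Theta=\big\{f\text{ a probability density}:\ f\le Lw,\ \|f\|_{H^s}\le L\big\},$$

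where $\|f\|_{H^s}^2=(2\pi)^{-d}\int(1+|\xi|^2)^s|\mathcal Ff|^2$. The minimax risk is

$$r_n=\inf_{\hat f}\sup_{f\in\Theta}\mathrm E\|\hat f-f\|_2^2 ,$$

where the estimators may depend on the laws of the designs. For a function $k\ge0$ on $\mathbb R^d$ put

$$\mathcal R(k)=\inf_{N\ge1}\Big\{N^{-2s}+\int_{|\xi|\le N}k(\xi)\,d\xi\Big\}.\tag{2}$$

We abbreviate $\ell=\log(n+2)$.

### 2.2. The operator and a ridge estimator

For $h\in L_2(w)$, let $\mathrm T_ih$ be the conditional expectation of $h(\beta_i)$ given $Y_i$, computed for fixed $D_i$ as if $f=w$. Then $\mathrm T_i$ is a contraction from $L_2(w)$ into the $L_2$-space of the corresponding law of $Y_i$. Define

$$\hat{\mathrm A}=\sum_{i=1}^n\mathrm T_i^*\mathrm T_i,\qquad \mathrm A=\mathrm E\hat{\mathrm A},\qquad K(\xi)=\big\langle(\mathrm I+\mathrm A)^{-1}e_\xi,e_\xi\big\rangle_{w},$$

and define $\hat K$ in the same way from $\hat{\mathrm A}$. Both functions take values in $[(n+1)^{-1},1]$, and they coincide for a fixed design.

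Put $u_\xi=(\mathrm I+\hat{\mathrm A})^{-1}e_\xi$, and let $\hat N$ be the smallest minimizer in $\mathcal R(\hat K)$. Taking jointly measurable versions, we set

$$\hat\phi(\xi)=\sum_{i=1}^n(\mathrm T_iu_\xi)(Y_i),\qquad \hat f(b)=(2\pi)^{-d}\,\mathrm{Re}\int_{|\xi|\le\hat N}e^{-i\xi\cdot b}\hat\phi(\xi)\,d\xi.\tag{3}$$

This estimator uses the realized designs only, and not their laws.

**Proposition 2.1.** *a. If $f\le Lw$, then $\mathrm E\big(|\hat\phi(\xi)-\mathcal Ff(\xi)|^2\mid D_1,\dots,D_n\big)\le L\hat K(\xi)$.*

*b. We have $\mathrm E\hat K(\xi)\le2K(\xi)$.*

Part a is an instance of the duality between linear estimation of a functional and a modulus of continuity, see Donoho and Liu (1991) and Polyanskiy and Wu (2019).

### 2.3. The spectral decomposition in the Gaussian case

For errors $\varepsilon_i\sim\mathcal N(0,\Sigma_i)$, introduce the reliability matrices

$$M_i=X_i^T(X_iX_i^T+\Sigma_i)^{+}X_i,$$

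where $+$ denotes the Moore–Penrose inverse. On the symmetric tensors of order $m$ let

$$\mathrm A_m=\sum_{i=1}^n\mathrm E\,M_i^{\otimes m},\qquad k_m(\omega)=\big\langle(\mathrm I+\mathrm A_m)^{-1}\omega^{\otimes m},\omega^{\otimes m}\big\rangle,\quad\omega\in S^{d-1}.$$

**Proposition 2.2.** *If the errors are centered normal and $q=2$, then $\mathrm A$ is unitarily equivalent to $\bigoplus_m\mathrm A_m$, and*

$$K(\rho\omega)=\sum_{m\ge0}e^{-\rho^2}\frac{\rho^{2m}}{m!}\,k_m(\omega),\qquad\rho\ge0.\tag{4}$$

This is Mehler's formula in operator form, see Janson (1997).

*Remark.* Let $d=2$, $\Sigma_i=0$ and $X_i=(\cos\varphi_i,\sin\varphi_i)$. In the basis generated by $(1,\pm i)/\sqrt2$, the matrix $\mathrm A_m$ is the Toeplitz matrix of the angles, multiplied on both sides by the square root of $\mathrm{diag}\big(2^{-m}\binom mj\big)_j$. This diagonal matrix is the limit, as $\gamma\to\infty$, of the matrix $\mathrm C_m$ of Hohmann and Holzmann (2016). At this endpoint of their family the decomposition extends to noisy observations of any rank.

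## 3. Minimax estimation from noisy projections

### 3.1. Arbitrary designs

**Theorem 3.1.** *Let $d\ge1$, $s>0$ and $0<q\le\infty$. There is $L_0=L_0(d,s,q)$ such that for $L\ge L_0$, every $n\ge1$ and all designs satisfying A1,*

$$c\,\mathcal R(K)\le r_n\le\sup_{f\in\Theta}\mathrm E\|\hat f-f\|_2^2\le C\,\mathcal R(K).$$

*Here $\hat f$ is the estimator (3), and $c,C>0$ depend only on $d,s,q,L$.*

From now on we assume $L\ge L_0$.

*Remark.* 1. Not knowing the design distribution costs at most a constant factor, even if this distribution is singular or discrete. In the sampling model, and at the level of rates, this answers the question of an unknown weight raised by Hohmann and Holzmann (2016).

2. The lower bound is the main part. It shows that the errors in Proposition 2.1 are unavoidable at all frequencies up to the cut-off simultaneously. Gaussian priors yield such bounds for ellipsoids under additive noise, see Pinsker (1980) and, for general random designs, Pathak, Wainwright and Xiao (2024). Here the prior must consist of nonnegative functions below $Lw$, although nothing is known about the eigenfunctions of $\mathrm A$. We achieve this by superposing random translates and then contracting the space variable.

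### 3.2. Normal errors

In this subsection $\varepsilon_i\sim\mathcal N(0,\Sigma_i)$, where $\Sigma_i$ may be singular or zero. Proposition 2.2 turns Theorem 3.1 into a formula involving finite matrices only.

**Corollary 3.2.** *If $q=2$, then, with constants depending only on $d,s,L$,*

$$r_n\asymp\inf_{M\in\mathbb N}\Big\{M^{-s}+\sum_{m=0}^M(m+1)^{d/2-1}\int_{S^{d-1}}k_m(\omega)\,d\omega\Big\}.$$

If logarithmic factors are ignored, no matrix $\mathrm A_m$ has to be inverted. Define the seminorms

$$|\xi|_i^2=\xi^T(I-M_i)\xi=\min_u\big\{|\xi-X_i^Tu|^2+u^T\Sigma_iu\big\}.\tag{5}$$

Thus $|\xi|_i^2$ is the error variance of the best linear predictor of $\xi\cdot\beta_i$ from $Y_i$, when $\beta_i$ has unit covariance. Let

$$n_\xi=\mathrm E\,\#\{i:|\xi|_i\le1\},\qquad K^*(\xi)=\frac1{1+n_\xi}.$$

**Theorem 3.3.** *For every $0<q\le\infty$, every $n$ and all designs with centered normal errors,*

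$$c\,\ell^{-4s}\,\mathcal R(K^*)\le r_n\le C\,\ell^{(4+2/q)s}\,\mathcal R(K^*),$$

*where $c,C>0$ depend only on $d,s,q,L$.*

**Corollary 3.4.** *Suppose in addition that the designs are drawn from one fixed law, and put $\pi(\xi)=\mathrm P(|\xi|_1\le1)$.*

*a. We have $r_n=O(n^{-\delta})$ for some $\delta>0$ if and only if $\pi(\xi)\ge c(1+|\xi|)^{-C}$ for some $c,C>0$ and all $\xi$.*

*b. If $\int_{|\xi|\le N}\pi(\xi)^{-1}d\xi=N^{\kappa+o(1)}$ with $\kappa<\infty$, then $r_n=n^{-2s/(2s+\kappa)+o(1)}$.*

**Example 3.5.** 1. *Unbalanced clusters.* Suppose that $\Sigma_i$ is invertible, that all eigenvalues of $X_i^T\Sigma_i^{-1}X_i$ have the order of the cluster size $k_i$, and that $\mathrm P(k_i\ge t)\asymp t^{-a}$ for $t\ge1$. Then $\pi(\xi)\asymp(1+|\xi|)^{-2a}$ and $\kappa=d+2a$. The rate is polynomial in spite of the normal errors.

2. *Two periods.* Let $d\ge2$ and $\Sigma_i=0$. Let $X_i$ have rows $(1,Z_{i1}^T)$ and $(1,Z_{i2}^T)$, with i.i.d. regressors whose density is bounded below on some ball. Then $|\xi|_i$ is the distance from $\xi$ to the row space. Given $Z_{i2}$ near the center of the ball, the points $z$ with $(1,z)\in\mathrm{span}\{\xi,(1,Z_{i2})\}$ almost surely form a line. It suffices that $Z_{i1}$ lies within $c/|\xi|$ of this line, at a distance of order one from $Z_{i2}$. Hence $\pi(\xi)\gtrsim|\xi|^{2-d}$ for $|\xi|\ge1$. The spherical average of $\pi$ is $O(|\xi|^{2-d})$, so Jensen's inequality gives $\kappa=2d-2$. Two periods therefore yield a polynomial rate with any number of bounded regressors. By part a, one period does not.

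3. *Preferred orientations.* Let $d=3$ and $\Sigma_i=0$, and let $X_i$ project along a random unit vector $v$ with density $\asymp|v_3|^a$, $a\ge0$. If $|\xi|\ge1$ and $\xi$ makes the angle $\vartheta$ with the third axis, then $\pi(\xi)\asymp|\xi|^{-1}(\sin\vartheta+|\xi|^{-1})^a$. Thus $\kappa=4+(a-2)_+$, and a lack of side views changes the exponent exactly when $a>2$.

### 3.3. Exact rates in random coefficient regression

Let $d\ge2$, $\varepsilon_i=0$ and $X_i=(1,Z_i^T)$, where the $Z_i$ are i.i.d. with density $p$ on $\mathbb R^{d-1}$. In this subsection $n\to\infty$, and constants may depend on $p$.

**Theorem 3.6.** *If $p(z)\asymp(1+|z|)^{-(d-1)-\nu}$ on $\mathbb R^{d-1}$ for some $\nu>0$, then*

$$r_n\asymp\begin{cases}\big(\ell^{(d-1)/q}/n\big)^{2s/(2s+2d-1)},&\nu<2,\\[2pt] \big(\ell^{1+(d-1)/q}/n\big)^{2s/(2s+2d-1)},&\nu=2,\\[2pt] \big(\ell^{(d+\nu-3)/q}/n\big)^{2s/(2s+2d+\nu-3)},&\nu>2.\end{cases}$$

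**Theorem 3.7.** *If $ce^{-C|z|^a}\le p(z)\le Ce^{-c|z|^a}$ on $\mathbb R^{d-1}$ for some $a,c,C>0$, then*

$$r_n\asymp\big(\ell^{1/a}\tau_n\big)^{-2s},\qquad \tau_n=\begin{cases}\ell^{1-1/q},&1<q\le\infty,\\ \log\ell,&q=1,\\ (\log\ell)^{1-1/q},&0<q<1.\end{cases}$$

*If instead $p$ has bounded support and is bounded away from zero near the origin, the same formula holds with $a=\infty$, provided that $q\ge1$.*

*Remark.* 1. For $d=2$ and $q=\infty$, the cases $\nu=3$ and $a=\infty$ give $n^{-2s/(2s+4)}$ and $(\log n)^{-2s}$. These are the white noise rates of Hohmann and Holzmann (2016) for a quadratic zero and for a limited angle.

2. For $d=2$ and $\nu>2$, Holzmann and Meister (2020) obtain the pointwise rate $n^{-2s/((s+2)\nu)}$ over a class which admits heavy-tailed coefficients. Its exponent stays below $2/\nu$. Under a Weibull-type tail bound there is no such saturation, since the exponent in Theorem 3.6 tends to one as $s\to\infty$.

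3. In Theorem 3.7, the factor $\ell^{1/a}$ is the size of the largest regressor in the sample. For $q<\infty$, the factor $\tau_n$ has the order of Carleman's integral $\int r^{q-2}dr$, taken from $(\log\ell)^{1/q}$ to $\ell^{1/q}$. This explains the transition at $q=1$.

## 4. Concluding remarks

- Some logarithmic gap in Theorem 3.3 is unavoidable, because $K^*$ does not depend on $q$ while the risk does.
- We have determined orders of the risk, but not efficiency constants. The estimator uses $s$ and $q$, and we have not treated adaptation to them.
- Polynomial tail bounds on $f$, unknown error laws, and errors which are not self-decomposable lie outside Theorem 3.1.

## References

ARELLANO, M. and BONHOMME, S. (2012). Identifying distributional characteristics in random coefficients panel data models. *Rev. Econ. Stud.*, **79** 987–1020.

BALDWIN, P. R. and LYUMKIS, D. (2020). Non-uniformity of projection distributions attenuates resolution in cryo-EM. *Prog. Biophys. Mol. Biol.*, **150** 160–183.

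BERAN, R., FEUERVERGER, A. and HALL, P. (1996). On nonparametric estimation of intercept and slope distributions in random coefficient regression. *Ann. Stat.*, **24** 2569–2592.

CHOLAQUIDIS, A. (2026). Sharp stability for restricted Cramér–Wold projections. arXiv:2612.32456.

COMTE, F. and SAMSON, A. (2012). Nonparametric estimation of random-effects densities in linear mixed-effects model. *J. Nonparametr. Stat.*, **24** 951–975.

DAI, F. (2006). Multivariate polynomial inequalities with respect to doubling weights and $A_\infty$ weights. *J. Funct. Anal.*, **235** 137–170.

DELAIGLE, A. and MEISTER, A. (2008). Density estimation with heteroscedastic error. *Bernoulli*, **14** 562–579.

DONOHO, D. L. and LIU, R. C. (1991). Geometrizing rates of convergence, III. *Ann. Stat.*, **19** 668–701.

FAN, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Stat.*, **19** 1257–1272.

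GAILLAC, C. and GAUTIER, E. (2022). Adaptive estimation in the linear random coefficients model when regressors have limited variation. *Bernoulli*, **28** 504–524.

HODERLEIN, S., KLEMELÄ, J. and MAMMEN, E. (2010). Analyzing the random coefficient model nonparametrically. *Econometric Theory*, **26** 804–837.

HOHMANN, D. and HOLZMANN, H. (2016). Weighted angle Radon transform: Convergence rates and efficient estimation. *Stat. Sinica*, **26** 157–175.

HOLZMANN, H. and MEISTER, A. (2020). Rate-optimal nonparametric estimation for random coefficient regression models. *Bernoulli*, **26** 2790–2814.

JANSON, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.

JOHNSTONE, I. M. and SILVERMAN, B. W. (1990). Speed of estimation in positron emission tomography and related inverse problems. *Ann. Stat.*, **18** 251–280.

KOOSIS, P. (1988). *The Logarithmic Integral I*. Cambridge University Press.

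LAIRD, N. M. and WARE, J. H. (1982). Random-effects models for longitudinal data. *Biometrics*, **38** 963–974.

LIM, K., YE, T. and HAN, F. (2025). A sliced Wasserstein and diffusion approach to random coefficient models. arXiv:2502.04654.

MASTROIANNI, G. and TOTIK, V. (2000). Weighted polynomial inequalities with doubling and $A_\infty$ weights. *Constr. Approx.*, **16** 37–71.

PATHAK, R., WAINWRIGHT, M. J. and XIAO, L. (2024). Noisy recovery from random linear observations: Sharp minimax rates under elliptical constraints. *Ann. Stat.*, **52** 2816–2850.

PINSKER, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian white noise. *Probl. Peredachi Inf.*, **16** 52–68.

POLYANSKIY, Y. and WU, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

STEUTEL, F. W. and VAN HARN, K. (2004). *Infinite Divisibility of Probability Distributions on the Real Line*. Marcel Dekker.

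## A. Proofs

The constants $c,C>0$ may change from line to line. We write $V(N)=\int_{|\xi|\le N}K$. By monotonicity, for every $k\ge0$ and $N\ge1$,

$$\mathcal R(k)\ge\min\Big\{N^{-2s},\int_{|\xi|\le N}k\Big\}.\tag{6}$$

Let $\varphi$ be the probability density proportional to $\exp(-1/(1-4|b|^2))$ on $B_{1/2}(0)$. It belongs to the Gevrey class of order two. Thus $\|\partial_v^l\varphi\|_1\le(Cl^2)^l$ for $|v|\le1$ and $l\ge1$, and $|\mathcal F\varphi(\xi)|\le Ce^{-c\sqrt{|\xi|}}$.

### A.1. Proofs for Section 2

*Proof of Proposition 2.1.* a. Condition on the designs, and put $h=f/w$ and $u=u_\xi$. The law of $Y_i$ under $f$ has density $\mathrm T_ih\le L$ with respect to its law under $w$. Hence the mean of $\hat\phi(\xi)$ is

$$\langle\hat{\mathrm A}u,h\rangle_w=\mathcal Ff(\xi)-\int uf .$$

The squared bias is at most $\int|u|^2f\le L\|u\|_w^2$, and the variance is at most $L\sum_i\|\mathrm T_iu\|^2$. These bounds add up to $L\hat K(\xi)$.

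b. For any $h,u\in L_2(w)$, write $\langle h,e_\xi\rangle=\langle h,e_\xi-\hat{\mathrm A}u\rangle+\langle\hat{\mathrm A}^{1/2}h,\hat{\mathrm A}^{1/2}u\rangle$. The Cauchy–Schwarz inequality gives

$$\hat K(\xi)=\sup_{h\neq0}\frac{|\langle h,e_\xi\rangle|^2}{\langle(\mathrm I+\hat{\mathrm A})h,h\rangle}\le\|e_\xi-\hat{\mathrm A}u\|^2+\langle\hat{\mathrm A}u,u\rangle .$$

Take $u=(\mathrm I+\mathrm A)^{-1}e_\xi$, so that $e_\xi-\hat{\mathrm A}u$ has mean $u$. By independence and $\|\mathrm T_i^*\|\le1$, its variance is at most $\sum_i\mathrm E\|\mathrm T_iu\|^2=\langle\mathrm Au,u\rangle$. Therefore $\mathrm E\hat K(\xi)\le\|u\|^2+2\langle\mathrm Au,u\rangle\le2K(\xi)$. □

*Proof of Proposition 2.2.* For $z\in\mathbb C^d$ let $\mathcal E_z(b)=\exp(z^Tb-z^Tz/2)$. These functions span a dense subspace of $L_2(w)$, and $\langle\mathcal E_z,\mathcal E_{z'}\rangle=\exp(z^T\bar z')$. So $\mathcal E_z\mapsto(z^{\otimes m}/\sqrt{m!})_{m\ge0}$ extends to a unitary map onto the direct sum of the spaces of symmetric tensors.

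Under $w$, the vector $\hat\beta_i=\mathrm E(\beta_i\mid Y_i)$ is $\mathcal N(0,M_i)$, and $\mathrm T_i\mathcal E_z=\exp(z^T\hat\beta_i-z^TM_iz/2)$. Hence $\langle\mathrm T_i\mathcal E_z,\mathrm T_i\mathcal E_{z'}\rangle=\exp(z^TM_i\bar z')$, which means that $\mathrm T_i^*\mathrm T_i$ acts as $\bigoplus_mM_i^{\otimes m}$. Since $e_\xi=e^{-|\xi|^2/2}\mathcal E_{i\xi}$, formula (4) follows. □

### A.2. Proofs for Section 3.1

For integrable $g$, define the measure $P_ig$ by

$$\int\psi\,dP_ig=\int\mathrm E\big(\psi(X_ib+\varepsilon_i)\mid D_i\big)\,g(b)\,db .$$

Add a fictitious unit with $X_0=I$ and $\varepsilon_0=0$. For integrable $v\ge0$ put

$$\chi_i^2(g\,|\,v)=\sup\Big\{\Big|\int\psi\,dP_ig\Big|^2:\ \psi\text{ bounded},\ \int|\psi|^2dP_iv\le1\Big\},\qquad Q(g\,|\,v)=\sum_{i=0}^n\mathrm E\chi_i^2(g\,|\,v).$$

Then $\chi_0^2(g\,|\,v)=\int|g|^2/v$ and $Q(hw\,|\,w)=\langle(\mathrm I+\mathrm A)h,h\rangle_w$. As $\mathrm A$ commutes with complex conjugation,

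$$K(\xi)=\sup\big\{|\mathcal Fg(\xi)|^2:\ Q(g\,|\,w)\le1\big\}.\tag{7}$$

**Lemma A.1.** *a. $Q(\cdot\,|\,v)^{1/2}$ satisfies Minkowski's integral inequality. If $v\le Cv'$, then $Q(g\,|\,v')\le CQ(g\,|\,v)$.*

*b. $Q(g(\cdot-y)\,|\,v(\cdot-y))=Q(g\,|\,v)$ for $y\in\mathbb R^d$.*

*c. $Q(g(c\,\cdot)\,|\,v(c\,\cdot))\le c^{-d}Q(g\,|\,v)$ for $c>1$.*

*Proof.* Part a follows from the definition as a supremum of linear functionals. A translation by $y$ shifts $Y_i$ by $X_iy$, which gives b.

For c, note that $c^dg(c\,\cdot)$ is the image of $g$ under $b\mapsto b/c$. Observing $X_ib/c+\varepsilon_i$ is equivalent to observing $X_ib+c\varepsilon_i$, which by A1 is distributed as $X_ib+\varepsilon_i+\varepsilon_i'$. By Jensen's inequality, adding independent noise cannot increase $\chi_i^2$. Finally, $Q(tg\,|\,tv)=tQ(g\,|\,v)$ for $t>0$. □

*Proof of Theorem 3.1.* By Plancherel's identity and Proposition 2.1 a, the conditional risk of $\hat f$ is at most $C\mathcal R(\hat K)$. By part b, $\mathrm E\mathcal R(\hat K)\le\mathcal R(\mathrm E\hat K)\le2\mathcal R(K)$. This proves the upper bound.

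For the lower bound we show that

$$N\ge N_0\ \text{ and }\ V(N)\ge N^{-2s}\quad\Longrightarrow\quad r_n\ge cN^{-2s},\tag{8}$$

where $N_0$ depends only on $d,s,q$. This suffices. Indeed, the smallest $N\ge1$ with $V(N)\ge N^{-2s}$ satisfies $\mathcal R(K)\le CN^{-2s}$, and (8) applies to $\max(N,N_0)$.

*Step 1: Poorly observed functions.* The real functions with $Q(g\,|\,w)<\infty$ form a separable Hilbert space, in which the inner product of $g$ and $w$ is $(n+1)\int g$. Choose an orthonormal basis $(g_j)_{j\ge0}$ with $g_0=w/\sqrt{n+1}$. Then $\int g_j=0$ for $j\ge1$, and $\sum_j|\mathcal Fg_j|^2=K$ by (7).

We have $V(N)\ge cN^d/(n+1)$, whereas $\|\mathcal Fg_0\|_2^2\le C/(n+1)$. So if $N_0$ is large, there is a finite $J$ with

$$\sum_{j=1}^J\int_{|\xi|\le N}|\mathcal Fg_j|^2\ge N^{-2s}/4 .$$

Let $k$ be a real Schwartz function with $\mathcal Fk=1$ on $B_2(0)$ and $\mathcal Fk=0$ outside $B_3(0)$. Put $k_N(b)=N^dk(Nb)\varphi(b)/\varphi(0)$. This kernel is supported in $B_1(0)$ and satisfies

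$$\|k_N\|_1\le C,\qquad\|k_N\|_2^2+N^{-2}\|\nabla k_N\|_2^2\le CN^d.$$

Since $\mathcal F\varphi$ decays rapidly, $|\mathcal Fk_N|\ge1/2$ on $B_N(0)$ for large $N_0$, and $|\mathcal Fk_N(\xi)|\le C_A|\xi|^{-A}$ for $|\xi|\ge4N$ and every $A$.

Set $h_j=k_N*g_j$ and $S=\sum_{j=1}^J\|h_j\|_2^2$. Using $K\le1$ for the frequencies above $4N$, we obtain

$$S\ge cN^{-2s},\qquad\sum_{j=1}^J\|h_j\|_{H^r}^2\le CN^{2r}S,\quad r\in\{1,s\}.\tag{9}$$

*Step 2: Random translates.* Let $\alpha^2=N^{-2s}/S\le C$, and let $W_1,\dots,W_J$ be independent white noises. Define the smooth Gaussian field

$$G(b)=\alpha\sum_{j=1}^J\int_{B_1(0)}h_j(b-y)\,W_j(dy),$$

and let $\sigma^2(b)$ be its variance. By (9),

$$\int\sigma^2=|B_1(0)|\,N^{-2s},\qquad\mathrm E\|G\|_{H^s}^2\le C,\qquad\sigma^2(b)+N^{-2}\mathrm E|\nabla G(b)|^2\le CN^{-2s}.$$

Since $Q(g\,|\,w)\ge\int g^2/w$, Bessel's inequality gives $\sum_jh_j^2\le k_N^2*w$ and $\sum_j|\nabla h_j|^2\le|\nabla k_N|^2*w$. Hence $\sigma^2(b)+N^{-2}\mathrm E|\nabla G(b)|^2$ is also at most $CN^d\bar w(b)$, where $\bar w(b)=\sup_{B_2(b)}w$. A geometric mean of the two bounds, with $t=s/(2s+d)$, yields

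$$\sigma^2(b)+N^{-2}\mathrm E|\nabla G(b)|^2\le CN^{-s}\bar w(b)^t.\tag{10}$$

Let $v=w(\cdot/\Lambda)$ and $\underline v(b)=\inf_{B_1(b)}v$. Fix $\Lambda\ge5$ so large that $\bar w^{t/4}\le C\underline v$. For $q<\infty$ it suffices that $\Lambda^{-q}<t/4$. For $q=\infty$ any $\Lambda\ge5$ will do; in this case $G$ vanishes outside $B_3(0)$, and we read $0/0=0$. In particular, $\bar w\le Cv$.

Fix $r>\max(d,2d/s)$. Morrey's inequality at scale $1/N$ states that

$$|G(b)|^r\le CN^d\int_{B_{1/N}(b)}\big(|G|^r+N^{-r}|\nabla G|^r\big).$$

Together with (10) and the equivalence of Gaussian moments, it gives

$$\mathrm E\sup_b|G(b)/v(b)|^r\le CN^{d-rs/2}\int\bar w^{rt/4}.$$

The right side tends to zero as $N\to\infty$. Also $\int G=0$ almost surely, by Fubini's theorem. Thus, for large $N_0$ and $C_1$, the set

$$\Omega=\Big\{G:\ |G|\le v,\ \int G=0,\ \|G\|_{H^s}\le C_1\Big\}$$

has probability at least $0.9$ under the law $\Pi$ of $G$.

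*Step 3: Contraction.* Fix a Schwartz probability density $f_0$ with $c\,w(2\,\cdot)\le f_0\le Cw$. For $q<\infty$ take a multiple of $\exp(-(1+|b|^2)^{q/2}/q)$, and for $q=\infty$ take a multiple of $\varphi(\cdot/2)$. Let $L_0=2\max(\|f_0/w\|_\infty,\|f_0\|_{H^s})$, and put

$$f_G=f_0+\delta\,G(2\Lambda\,\cdot).$$

Since $v(2\Lambda\,\cdot)=w(2\,\cdot)$, a small constant $\delta$ ensures that $f_G\in\Theta$ and $f_G\ge f_0/2$ for all $G\in\Omega$.

Fix $b$ such that $x=2\Lambda b$ has $\sigma(x)>0$, and let $H=\mathrm{Cov}(G(\cdot),G(x))/\sigma(x)$. With $z_j(y)=\alpha h_j(x-y)/\sigma(x)$ and $g^y=\sum_jz_j(y)g_j$ we have

$$H=\alpha\int_{B_1(0)}\int k_N(y')\,g^y(\cdot-y-y')\,dy'\,dy,\qquad\int_{B_1(0)}Q(g^y\,|\,w)\,dy=1.$$

In this integral $w(\cdot-y-y')\le\bar w\le Cv$. Parts a and b of Lemma A.1 therefore give $Q(H\,|\,v)\le C$. Parts c and a then give

$$Q(f_{G+H}-f_G\,|\,f_G)\le C\delta^2,\qquad G\in\Omega.$$

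If also $G+H\in\Omega$, this bounds the Kullback–Leibler divergence between the laws of the data under $f_{G+H}$ and $f_G$. For small $\delta$, their total variation distance is at most $1/2$.

*Step 4: The Bayes risk.* Given any estimator $\tilde f$, let $R_b(G)=\mathrm E_{f_G}(\tilde f(b)-f_G(b))^2$ for $G\in\Omega$, and $R_b(G)=0$ otherwise. Since $f_{G+H}(b)-f_G(b)=\delta\sigma(x)$, the two-point inequality shows that

$$R_b(G)+R_b(G+H)\ge\delta^2\sigma^2(x)/4\qquad\text{if }G,\,G+H\in\Omega.$$

We may write $G=\zeta H+G'$, where $\zeta=G(x)/\sigma(x)$ is standard normal and independent of $G'$. Hence the law $\Pi'$ of $G-H$ is within total variation distance $0.4$ of $\Pi$. The set $\{G\in\Omega,\ G+H\in\Omega\}$ thus has $\Pi\wedge\Pi'$-measure at least $0.6-0.1-0.1$. Consequently,

$$2\int R_b\,d\Pi\ge\int\big(R_b(G)+R_b(G+H)\big)\,d(\Pi\wedge\Pi')\ge\delta^2\sigma^2(2\Lambda b)/10 .$$

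Integration over $b$ shows that the maximal risk of $\tilde f$ is at least $c\int\sigma^2\ge cN^{-2s}$. This proves (8). □

### A.3. Proofs for Section 3.2

We record three elementary bounds. If $Q(g\,|\,w)\le1$, the Cauchy–Schwarz inequality gives, for a constant $C_0\ge1$ and all $h\ge1$,

$$\|g\|_1\le1,\qquad|\nabla\mathcal Fg|\le C,\qquad\int_{|b|>C_0h^{1/q}}|g|\le e^{-h}.\tag{11}$$

If $|g|\le Bw$, then $|dP_ig/dP_iw|\le B$, and so

$$\chi_i^2(g\,|\,w)\le B\|P_ig\|_{TV}\le B\|g\|_1.\tag{12}$$

For normal errors, the test function $\psi(y)=e^{iu\cdot y}$ shows that

$$\chi_i^2(g\,|\,w)\ge|\mathcal Fg(X_i^Tu)|^2\exp(-u^T\Sigma_iu).\tag{13}$$

*Proof of Corollary 3.2.* Let $t_m=\int k_m\le C$ and $U(M)=\sum_{m\le M}(m+1)^{d/2-1}t_m$. By (4),

$$V(N)=\sum_{m\ge0}t_m\,\frac{\Gamma(m+d/2)}{2\,m!}\,\mathrm P(\gamma_m\le N^2),$$

where $\gamma_m$ has the gamma law with shape $m+d/2$. Markov's inequality gives $V(\sqrt{2M+d})\ge cU(M)$. The bound $\mathrm P(\gamma_m\le m/2)\le e^{-cm}$ gives $V(\sqrt{M/2})\le CU(M)+Ce^{-cM}$. Both infima are bounded above, so bounded values of $N$ and $M$ affect only the constants. The claim follows from Theorem 3.1. □

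*Proof of Theorem 3.3.* Let $V^*(N)=\int_{|\xi|\le N}K^*$. We show that, with $P=C\ell^2$ and $P'=C\ell^{2+1/q}$,

$$cV^*(N/P)\le V(N)\le CV^*(P'N),\qquad N\ge1.\tag{14}$$

Since $\mathcal R(K)$ and $\mathcal R(K^*)$ are bounded, a substitution in (2) then gives $cP^{-2s}\mathcal R(K^*)\le\mathcal R(K)\le CP'^{\,2s}\mathcal R(K^*)$, as required.

*Lower bound.* Take $g=e_{-\xi}\varphi$, so that $\mathcal Fg(\xi)=1$ and $|g|\le Cw$. By (5), $|\xi|_i$ is the length of the projection of $(\xi,0)$ onto the kernel of the map $(b,\zeta)\mapsto X_ib+\Sigma_i^{1/2}\zeta$. If $|\xi|_i>0$, this kernel therefore contains a unit vector $(v,v')$ with $\xi\cdot v=|\xi|_i$. With $\gamma$ the standard normal density on $\mathbb R^{k_i}$,

$$\int\psi\,dP_ig=\iint\psi(X_ib+\Sigma_i^{1/2}\zeta)\,e^{-i\xi\cdot b}\varphi(b)\gamma(\zeta)\,db\,d\zeta.$$

The first factor is constant in the direction $(v,v')$. Integrate by parts $l$ times in this direction, and use $\|\partial_{v'}^j\gamma\|_1\le\sqrt{j!}$. This gives $\|P_ig\|_{TV}\le(Cl^2/|\xi|_i)^l$.

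For $l=\lceil\ell\rceil$ and $|\xi|_i>P$, the bound is at most $1/n$. By (12), $Q(g\,|\,w)\le C(1+n_{\xi/P})$. Hence $K(\xi)\ge cK^*(\xi/P)$ by (7), which implies the first half of (14).

*Upper bound.* Let $Q(g\,|\,w)\le1$, $R=C_0\ell^{1/q}$ and $\delta=1/(5dR)$. Put $F=\mathcal F(g\mathbf 1_{B_R(0)})$, so that $|F-\mathcal Fg|\le1/(n+2)$ by (11).

If $|\zeta|_i\le\delta$, then (5) and (13) give $\min_{B_\delta(\zeta)}|\mathcal Fg|^2\le e\,\chi_i^2(g\,|\,w)$. Sum over these $i$, take expectations, and recall that $|\mathcal Fg|\le1$. We obtain

$$\min_{B_\delta(\zeta)}|F|^2\le CK^*(\zeta/\delta),\qquad\zeta\in\mathbb R^d.$$

The function $\Psi=F\cdot\mathcal F\varphi(\cdot-\xi)$ is the Fourier transform of an $L_2$-function supported in $B_{2R}(0)$. Thus $|F(\xi)|^2=|\Psi(\xi)|^2\le CR^d\|\Psi\|_2^2$. By Taylor expansion and Plancherel's identity,

$$\Big\|\sup_{|\eta|\le\delta}|\Psi(\cdot+\eta)-\Psi|\Big\|_2\le(e^{2dR\delta}-1)\|\Psi\|_2\le\|\Psi\|_2/2.$$

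Therefore $\|\Psi\|_2^2\le4\int\min_{B_\delta(\zeta)}|\Psi|^2d\zeta$. With (7), this yields

$$K(\xi)\le\frac C{n+1}+CR^d\int e^{-c\sqrt{|\zeta-\xi|}}K^*(\zeta/\delta)\,d\zeta .$$

For a large constant $C_1$, the region $|\zeta-\xi|>C_1\ell^2$ contributes at most $C/(n+1)$. Integrating over $|\xi|\le N$ gives

$$V(N)\le\frac{CN^d}{n+1}+C(R\delta)^d\,V^*\big((N+C_1\ell^2)/\delta\big).$$

Since $K^*\ge1/(n+1)$, the right side is at most $CV^*(P'N)$. □

*Proof of Corollary 3.4.* We have $|\cdot|_1\le|\cdot|$, so that $\pi(\eta)\le\pi(\xi)$ for all $\eta\in B_1(2\xi)$. Consequently, for $N\ge1$,

$$\text{either }V^*(3N)\ge|B_1(0)|/2,\quad\text{or }n\pi\ge1\text{ on }B_N(0).\tag{15}$$

a. A polynomial lower bound on $\pi$ gives $V^*(N)\le CN^C/n$, and hence a polynomial rate by Theorem 3.3. Conversely, a polynomial rate together with (6) implies $V^*(3n^{\delta'})\to0$ for some $\delta'>0$. By (15), $\pi(\xi)\ge1/n$ for $|\xi|\le n^{\delta'}$ and all large $n$. This is the asserted bound.

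b. Take $N=n^{1/(2s+\kappa)}$. Then $V^*(N)\le N^{-2s+o(1)}$, while either alternative in (15) gives $V^*(3N)\ge N^{-2s+o(1)}$. Apply (6) and Theorem 3.3. □

### A.4. Proofs for Section 3.3

Throughout, $n$ is large. Let $U=\pm(1,Z_1)/|(1,Z_1)|$ with a random sign. Its density on the sphere is $\lambda(\theta)=\frac12p(\theta'/\theta_0)|\theta_0|^{-d}$, where $\theta=(\theta_0,\theta')$. By (13), if $Q(g\,|\,w)\le1$ then

$$\int|\mathcal Fg(\rho\theta)|^2\lambda(\theta)\,d\theta\le1/n\qquad\text{for all }\rho\ge0.\tag{16}$$

*Proof of Theorem 3.6.* Here $\lambda(\theta)\asymp|\theta_0|^{\nu-1}$. The $\lambda$-mass of the cap of radius $t\le1$ around $\omega$ is

$$\mu(\omega,t)\asymp t^{d-1}(|\omega_0|+t)^{\nu-1},$$

so $\lambda$ is a doubling weight. The integral $S(m)=\int\mu(\omega,1/m)^{-1}d\omega$ has order $m^{d-1}$, $m^{d-1}\log m$ or $m^{d+\nu-3}$, according as $\nu<2$, $\nu=2$ or $\nu>2$.

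Put $R=\ell^{1/q}$, and define $N$ by equating $N^{-2s}$ with the asserted rate. Then $N^dS(NR)/n\asymp N^{-2s}$. By Theorem 3.1 and (6), it suffices to prove that

$$K(\rho\omega)\le\frac C{n\,\mu(\omega,1/(NR))}\quad(\rho\le N),\qquad K(\rho\omega)\ge\frac c{n\,\mu(\omega,1/(NR))}\quad(N/2\le\rho\le N).\tag{17}$$

For the upper bound let $Q(g\,|\,w)\le1$. Truncate $g$ by (11) with $h=\ell$, and expand the exponential in its Taylor series. On the sphere, $\mathcal Fg(\rho\,\cdot)$ is then within $2/n$ of a polynomial $P$ of degree at most $m=\lceil e^2C_0NR\rceil$. For a doubling weight and any polynomial of degree at most $m$,

$$|P(\omega)|^2\mu(\omega,1/m)\le C\int|P|^2\lambda,$$

see Mastroianni and Totik (2000) for $d=2$ and Dai (2006) in general. Together with (16) and (7), this proves the first half of (17).

For the lower bound fix $\delta>0$ with $N\ge n^{2\delta}$. Choose $R_1\asymp R$ with $R_1\ge1$ and $w\ge cn^{-\delta}$ on $B_{R_1}(0)$. Decompose $b=b^\parallel+b^\perp$ relative to $\omega$, and set

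$$g(b)=R_1^{1-d}e^{-i\rho\omega\cdot b}\,\varphi(b^\parallel+b^\perp/R_1).$$

Then $\mathcal Fg(\zeta)=\mathcal F\varphi(\zeta^\parallel-\rho\omega+R_1\zeta^\perp)$. In particular $\mathcal Fg(\rho\omega)=1$. Also $\int|g|^2/w\le Cn^\delta$.

Let $g_\theta$ and $w_\theta$ be the marginal densities in direction $\theta$, and let $\vartheta$ be the angle between the lines $\mathbb R\theta$ and $\mathbb R\omega$. For $\zeta=t\theta$, the argument of $\mathcal F\varphi$ has length at least $\big||t|-\rho\big|$, and also at least $c\rho\min(1,R_1\vartheta)$. Plancherel's identity gives, for every $A$,

$$\|g_\theta\|_2^2\le C_A\big(1+\rho\min(1,R_1\vartheta)\big)^{-A}.$$

If $\vartheta\le1/R_1$, then $g_\theta$ is supported in $[-1/\sqrt2,1/\sqrt2]$, where $w_\theta\ge c$. In every case it is supported in $[-R_1/2,R_1/2]$, where $w_\theta\ge cn^{-\delta}$. Hence

$$\int|g_\theta|^2/w_\theta\le C_A(1+NR\vartheta)^{-A}+C_An^\delta N^{-A}.$$

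Take $A$ large and integrate against $\lambda$ over dyadic ranges of $\vartheta$. The doubling property gives

$$Q(g\,|\,w)\le Cn^\delta+Cn\,\mu(\omega,1/(NR)).$$

It also gives $S(m)\ge cm^{1-d}/\mu(\omega,1/m)$, and so $n\mu(\omega,1/(NR))\ge cN^{2s+1}R^{1-d}\ge n^\delta$. The second term therefore dominates, and (7) completes the proof of (17). □

Both halves of the last proof use classical devices from the theory of quasi-analytic classes, see Koosis (1988).

**Lemma A.2.** *There is $c_1=c_1(d,q)>0$ with the following property. Let $Q(g\,|\,w)\le1$, $\eta\in\mathbb R^{d-1}$, $\Phi(t)=\mathcal Fg(t,\eta)$ and $h\ge3$. If $|\Phi|\le e^{-2h}$ on $[t,t+h^{1-1/q}]$, then $|\Phi|\le e^{-h}$ on $[t-c_1h^{1-1/q},t]$.*

*Proof.* Truncating $g$ at radius $R=C_0(2h)^{1/q}$ changes $\Phi$ by at most $e^{-2h}$ on the real line. It produces an entire function $\Phi_R$ with $|\Phi_R(z)|\le e^{R|\mathrm{Im}\,z|}$.

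Consider the disc of radius $h^{1-1/q}$ around $t$, slit along $[t,t+h^{1-1/q}]$. We have $|\Phi_R|\le e^{Ch}$ on the circle and $|\Phi_R|\le2e^{-2h}$ on the slit. At points within $c_1h^{1-1/q}$ of $t$, the harmonic measure of the circle tends to zero with $c_1$, uniformly in $h$ by scaling. For small $c_1$, the two-constants theorem thus gives $|\Phi_R|\le2e^{-3h/2}$ at these points. Finally, $3e^{-3h/2}\le e^{-h}$. □

*Proof of Theorem 3.7.* Put $x_n=\ell^{1/a}$ and $N_n=x_n\tau_n$. In all cases considered, $N_n\to\infty$ and $N_n\le\ell^{1+1/a}$. Write

$$\tau(h,h')=\sum_{j:\ h\le2^j\le h'}2^{j(1-1/q)}.$$

*Upper bound.* Let $Q(g\,|\,w)\le1$. For a small constant $\epsilon>0$, we have $\lambda\ge cn^{-1/2}$ on the directions of the cone $\{(t,\eta):|\eta|\le\epsilon x_n|t|\}$. Suppose that $\xi$ lies in this cone and $|\mathcal Fg(\xi)|=y$. By (11), $|\mathcal Fg(|\xi|\,\cdot)|\ge y/2$ on a cap of radius $cy/(1+|\xi|)$, a fixed fraction of which lies in the cone. So (16) gives

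$$y^{d+1}\le C(1+|\xi|)^{d-1}n^{-1/2}.$$

Hence $|\mathcal Fg|\le e^{-c_0\ell}$ on the part of the cone where $|\xi|\le\ell^{2+1/a}$, for some $c_0\in(0,1)$.

Fix $A\ge(s+d)(1+1/a)$, and set $t_0=c_1\tau(A\log\ell,c_0\ell/2)\asymp\tau_n$ and $N=\epsilon x_nt_0\asymp N_n$. For $|\eta|\le N$, the preceding bound holds at $(t,\eta)$ whenever $t_0\le t\le t_0+N+\ell$. Apply Lemma A.2 successively to the powers of two $h$, from $c_0\ell/2$ down to $A\log\ell$. The conclusion of each step supplies the hypothesis of the next, and the steps have total length $t_0$.

Negative $t$ are treated symmetrically, so $|\mathcal Fg|\le\ell^{-A}$ on $B_N(0)$. By (7), $V(N)\le CN^d\ell^{-2A}\le CN^{-2s}$. Theorem 3.1 gives $r_n\le CN_n^{-2s}$.

*Lower bound.* Let $\psi(b)=|\mathcal F\varphi(Cb)|^2$, with $C$ so large that $\psi(b)\le(e|b|)^{-1}$ for $|b|\ge1$. Then $0\le\psi\le1=\psi(0)$, and $\mathcal F\psi$ has compact support.

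Put $h=s\log N_n$. Let $R_j=(q2^{j-1})^{1/q}$ for $q<\infty$, and $R_j=1$ for $q=\infty$. Let $j_0$ and $J$ be the smallest and largest $j$ with $h\le2^j\le6\ell$. Define

$$G_0(b)=\prod_{j=j_0}^J\psi(b/R_j)^{2^j},\qquad G=G_0\mathbf 1_{B_{R_J}(0)}.$$

The transform $\mathcal FG_0$ is supported in $B_\tau(0)$, where $\tau=C\tau(h,6\ell)\asymp\tau_n$. We claim that

$$G\le Ce^hw,\qquad\|G_0-G\|_1\le n^{-2},\qquad\int G\ge c\tau^{-d}.\tag{18}$$

The first bound is clear for $q=\infty$. For $q<\infty$ and $R_j\le|b|\le R_{j+1}$ we have $G_0(b)\le e^{-2^j}\le e^{-|b|^q/q}$, while $|b|^q/q\le h$ on $B_{R_{j_0}}(0)$. The second bound holds because $2^J\ge3\ell$ and $G_0(b)\le(e|b|/R_J)^{-2^J}$ for $|b|\ge R_J$. The third follows from the second and from $1=G_0(0)\le C\tau^d\int G_0$.

Choose $C_2$ with $\mathrm P(|Z_1|>C_2x_n)\le1/n$, and choose $\xi_0=(0,\eta_0)$ with $|\eta_0|=2\tau(2+C_2x_n)$. For $\xi\in B_\tau(\xi_0)$, the transform of $e_{-\xi}G_0$ is supported in $B_{2\tau}(\xi_0)$. This ball misses every line $\mathbb R(1,z)$ with $|z|\le C_2x_n$. Therefore $P_i(e_{-\xi}G_0)=0$ whenever $|Z_i|\le C_2x_n$.

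For $g=e_{-\xi}G$, the bounds (12) and (18) now give

$$Q(g\,|\,w)\le Ce^h\Big(2\int G+\frac1n\Big)\le Ce^h\int G .$$

Since $\mathcal Fg(\xi)=\int G$, it follows from (7) that $K\ge ce^{-h}\tau^{-d}$ on $B_\tau(\xi_0)$. This ball lies in $B_{CN_n}(0)$, and so $V(CN_n)\ge ce^{-h}=cN_n^{-s}$. By (6) and Theorem 3.1, $r_n\ge cN_n^{-2s}$. □
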